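# The Maximum Likelihood Estimate of a Single Source Is Near-Optimal for Every Sensor Geometry

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the accuracy of the maximum likelihood (ML) estimate, that is, the range least squares estimate, of a source in $\mathbb{R}^n$ observed by $m$ sensors. Assume only that the noise satisfies $E[\varepsilon\varepsilon^T]\preceq\sigma^2I$. We prove that the Euclidean error of the fitted range vector is of order $\sigma\sqrt n$ in probability, as in linear regression. The constant is absolute, and there is no condition on the sensors, the source or the noise level.

It follows that the probability of missing the source by $\delta$ is within a factor $O(n)$ of a two-point lower bound, which holds for all estimators at tolerance $\delta/2$ under the worst noise in this class. For Gaussian noise the two bounds have the same leading exponent. When the measured ranges are nonnegative, accuracy of the same order is obtained from one convex problem and $O(\log m)$ weighted squared-range problems. Finally, we show that one unknown clock offset destroys the phenomenon: on suitable planar arrays every estimator then has worst-case error of order $\sigma\sqrt m$.

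**Key words:** Single source localization, maximum likelihood, nonlinear least squares, finite sample bounds, minimax estimation, positive definite kernels, semidefinite relaxation.

## 1 Introduction

### 1.1 Localization from Range Measurements

A source at an unknown point $x\in\mathbb{R}^n$ is observed by sensors at known points $a_1,\dots,a_m\in\mathbb{R}^n$, which report

$$d_j=\|x-a_j\|+\varepsilon_j,\qquad j=1,\dots,m. \tag{1.1}$$

Beck, Teboulle and Chikishev [2] ask for a good approximation of $x$. They develop two iterative schemes, SFP and SWLS, for the problem

$$\text{(ML):}\quad \min_{y\in\mathbb{R}^n}\Big\{f(y)\equiv\sum_{j=1}^m(\|y-a_j\|-d_j)^2\Big\}. \tag{1.2}$$

This problem is nonconvex and nonsmooth, and it has two tractable substitutes: least squares on the squared ranges (LS) [1], and a semidefinite relaxation (SDR) [6]. The case made in [2] for solving (1.2) rests on its likelihood interpretation and on simulations. We address the question behind that choice.

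**The Accuracy Problem:** For a given array, source and noise level, how accurately can the source be located, and does the solution of (1.2) achieve this accuracy?

We call a solution of (1.2) an ML estimate whether or not the noise is Gaussian.

### 1.2 The Accuracy of the ML Estimate

The customary answer is the Cramér–Rao bound. For a fixed nondegenerate array and Gaussian noise, the ML estimate attains it as $\sigma\to0$, while the LS estimate need not [10]. Zeng et al. [17] obtain consistent and efficient estimates as $m\to\infty$, under conditions on the limiting distribution of the sensors. Pun and So [13] bound the error of the ML estimate with constants that depend on the array. The geometry of the range map for two and three sensors is described in [7].

None of these guarantees is uniform over arrays. Indeed, a uniform guarantee cannot be based on the Cramér–Rao bound, which ignores distant points having nearly the same ranges as the source (Example 5.1).

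The general theory of nonlinear least squares [15, 16] does not close this gap. It requires regularity or entropy conditions, and bounds based on the algebraic complexity of the model lose a factor $\log m$ even for independent Gaussian errors. Heavy tails can cost more [9].

Our results are expressed through the distance between range vectors,

$$D(x,y)=\Big(\sum_{j=1}^m(\|y-a_j\|-\|x-a_j\|)^2\Big)^{1/2}.$$

Put $\kappa=84\sqrt{n+1}$. We prove that whenever $E[\varepsilon\varepsilon^T]\preceq\sigma^2I$, the ML estimate $\hat x$ satisfies

$$P\big(D(x,\hat x)\ge2\sigma t\big)\le\kappa^2/t^2\qquad\text{for all }t>0. \tag{1.3}$$

The errors may be dependent and heavy tailed. The sensors may be collinear, clustered at many scales, or arbitrarily close to the source.

Inequality (1.3) answers the accuracy problem up to constants that depend only on $n$. Given a tolerance $\delta$, let $t$ be the least value of $D(x,y)/(2\sigma)$ over $\|y-x\|\ge\delta$, attained at $y^*$. The probabilities of error then obey the following bounds.

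| Noise | ML estimate misses $x$ by at least $\delta$ | Any estimator misses by at least $\delta/2$, at $x$ or at $y^*$ |
|---|---|---|
| Worst law with $E[\varepsilon\varepsilon^T]\preceq\sigma^2I$ | $\le\min\{1,\kappa^2/t^2\}$ | $\ge\frac12\min\{1,1/t^2\}$ |
| $N(0,\sigma^2I)$ | $\le e^{-(t-\kappa)^2/2}$ for $t\ge\kappa$ | $\ge Q(t)$ |

Here $Q$ is the standard normal tail. The lower bounds are classical two-point arguments, in the spirit of [4, 8, 18]. What is new is that one estimator matches them on every array.

The constant 84 has not been optimized and is too large for numerical use. For Gaussian noise that is small relative to the ranges, Theorem 3.3 gives confidence regions with usable constants, again uniformly over arrays.

### 1.3 Paper Layout

Section 2 proves a deterministic inequality that compares $f$ with its noise-free version. Section 3 derives the statistical results. Section 4 gives a tractable scheme whose accuracy has the same order. Section 5 contains two examples, the second of which treats an unknown clock offset.

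### 1.4 Notation

We identify $\mathbb{R}^n$ with $\mathbb{R}^n\times\{0\}\subset\mathbb{R}^{n+1}$. The functions $r_j(y)=\|y-a_j\|$, $f$ and $D$ are then defined on $\mathbb{R}^{n+1}$, and we write $r=(r_1,\dots,r_m)^T$. The entrywise product of vectors or matrices is denoted by $\circ$, and $A\preceq B$ means that $B-A$ is positive semidefinite. The unit coordinate vectors of $\mathbb{R}^m$ are $e_1,\dots,e_m$. An estimator is a measurable function of $d=(d_1,\dots,d_m)^T$, and minimizers are chosen measurably.

## 2 A Quadratic Bound on the Effect of the Noise

### 2.1 A Short Detour: Linear Least Squares

In a linear model with $k$ parameters, the differences $v$ of fitted vectors lie in a subspace of dimension $k$. If $H$ is the orthogonal projector onto this subspace, then $(\varepsilon^Tv)^2\le\|v\|^2\,\varepsilon^TH\varepsilon$ for all such $v$ at once. Since $E[\varepsilon^TH\varepsilon]\le\sigma^2k$, second moments suffice to control the fit.

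We look for a replacement for this projector. For a nonempty bounded set $T\subset\mathbb{R}^m$, define

$$\nu(T)=\min\{\sqrt{\operatorname{Tr}H}:\ vv^T\preceq H\text{ for every }v\in T\}.$$

The minimum is attained by compactness. We say that a family of vectors $c(y)\in\mathbb{R}^m$, $y\in Y$, is a *multiplier of size $g$* if

$$c_j(y)=\langle\alpha_j,\beta_y\rangle$$

for vectors in some Hilbert space with $\|\alpha_j\|\le1$ and $\|\beta_y\|\le g$. This is the usual factorization condition for Schur multipliers [12].

**Lemma 2.1**

*(a) If $T$ lies in a subspace of dimension $k$ and its elements have norm at most $R$, then $\nu(T)\le\sqrt k\,R$.*

*(b) $\nu(T+T')\le\nu(T)+\nu(T')$.*

*(c) If $T=\{w(y):y\in Y\}$ and $c$ is a multiplier of size $g$, then $\nu(\{c(y)\circ w(y):y\in Y\})\le g\,\nu(T)$.*

**Proof.** (a) Take $R^2$ times the orthogonal projector onto the subspace.

(b) Let $H,H'$ attain $\nu=\nu(T)$ and $\nu'=\nu(T')$, which we may assume positive. For real $p,q$ we have $(p+q)^2\le(\nu+\nu')(p^2/\nu+q^2/\nu')$. Hence $(\nu+\nu')(H/\nu+H'/\nu')$ is feasible for $T+T'$, and its trace is $(\nu+\nu')^2$.

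(c) Let $G$ be the Gram matrix of the $\alpha_j$, and let $H$ attain $\nu(T)$. The Cauchy–Schwarz inequality gives $c(y)c(y)^T\preceq g^2G$. By the Schur product theorem,

$$(c\circ w)(c\circ w)^T=(cc^T)\circ(ww^T)\preceq g^2\,G\circ H.$$

Since $G_{jj}\le1$, the last matrix has trace at most $g^2\operatorname{Tr}H$. □

### 2.2 The Range Map: Factorization and Analysis

A kernel $K$ is positive semidefinite if and only if $K(p,q)=\langle\Phi(p),\Phi(q)\rangle$ for a map $\Phi$ into a Hilbert space. In that case $\|\Phi(p)\|^2=K(p,p)$. Products of such kernels are again positive semidefinite.

We use Schoenberg's theorem [14] that, on any Euclidean space, the kernels

$$e^{-\lambda\|y-z\|}\quad(\lambda>0),\qquad B(y,z)=\tfrac12\big(\|y\|+\|z\|-\|y-z\|\big)$$

are positive semidefinite. It follows that the kernel

$$C\big((y,s),(z,s')\big)=\frac1{\|y-z\|+s+s'}=\int_0^\infty e^{-\lambda s}e^{-\lambda s'}e^{-\lambda\|y-z\|}\,d\lambda$$

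is positive semidefinite on $\mathbb{R}^{n+1}\times(0,\infty)$. The diagonal values are $B(y,y)=\|y\|$ and $C((y,s),(y,s))=1/(2s)$.

The next lemma is the core of the paper. Range vectors may span all of $\mathbb{R}^m$, yet they satisfy the bound of Lemma 2.1(a) with $k=n+1$, up to an absolute constant.

**Lemma 2.2** *For every $x\in\mathbb{R}^n$ and $R>0$, the set*

$$T_R=\{r(y)-r(x):\ y\in\mathbb{R}^{n+1},\ D(x,y)\le R\}$$

*satisfies $\nu(T_R)\le24\sqrt{n+1}\,R$.*

**Proof.** Translate so that $x=0$. Put $\rho_j=\|a_j\|$ and $v(y)=r(y)-r(0)$, so that

$$v_j(y)=\|y\|-2B(y,a_j). \tag{2.1}$$

The set $Y=\{y:\|v(y)\|\le R\}$ is compact and contains a neighborhood of the origin. Let $\bar y$ be a point of largest norm in $Y$, and put $\tau=\|\bar y\|/3>0$. Call sensor $j$ *near* if $\rho_j<\tau$, and *far* otherwise. We treat the two groups of coordinates separately, setting the remaining coordinates to zero.

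*Near sensors.* For a near sensor, $v_j(\bar y)\ge3\tau-2\rho_j>\tau$. Since $\|v(\bar y)\|\le R$, the indicator vector of the near sensors has norm at most $R/\tau$.

On the near coordinates, and for $y\in Y$, the two terms of (2.1) are multipliers of sizes $3\tau$ and $2\sqrt{3\tau}\sqrt\tau$. Apply Lemma 2.1 with $w(y)$ equal to the indicator vector. The near part of $T_R$ then has

$$\nu\le(3+2\sqrt3)R. \tag{2.2}$$

*Far sensors.* For a far sensor, write $v_j=c_jw_j$, where

$$w_j(y)=\frac{r_j(y)^2-\rho_j^2}{\rho_j}=\frac{\|y\|^2-2a_j^Ty}{\rho_j},\qquad c_j(y)=\frac{\rho_j}{r_j(y)+\rho_j}.$$

Because $a_j\in\mathbb{R}^n$, the vectors $w(y)$ lie in a subspace of dimension at most $n+1$. For $y\in Y$ we have $r_j(y)+\rho_j\le2\rho_j+3\tau\le5\rho_j$, and thus $\|w(y)\|\le5R$. Lemma 2.1(a) gives

$$\nu(\{w(y):y\in Y\})\le5\sqrt{n+1}\,R. \tag{2.3}$$

It remains to factor $c$. Set

$$C_j(y)=C\big((y,\tau/2),(a_j,\rho_j-\tau/2)\big)=\frac1{r_j(y)+\rho_j}.$$

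From $2\rho_j=(r_j+\rho_j)-v_j$ and (2.1) we obtain

$$c_j(y)=\tfrac12-\tfrac12\|y\|\,C_j(y)+B(y,a_j)\,C_j(y). \tag{2.4}$$

The diagonal values of $C$ at its two arguments are $1/\tau$ and $1/(2\rho_j-\tau)\le1/\tau$. Those of the product kernel $BC$ are $\|y\|/\tau\le3$ and $\rho_j/(2\rho_j-\tau)\le1$. The three terms of (2.4) are therefore multipliers of sizes $1/2$, $3/2$ and $\sqrt3$. By (2.3) and Lemma 2.1(b),(c), the far part of $T_R$ has

$$\nu\le5(2+\sqrt3)\sqrt{n+1}\,R. \tag{2.5}$$

Adding (2.2) and (2.5), and using $n+1\ge2$, proves the lemma. □

We now combine all radii. For $u>0$ define

$$Z_u(\varepsilon)=\sup_{y\in\mathbb{R}^{n+1}}\frac{2u\,|\varepsilon^T(r(y)-r(x))|}{u^2+D(x,y)^2}.$$

**Theorem 2.1 (Uniform Control of the Objective)** *Fix the sensors, the source $x\in\mathbb{R}^n$ and $u>0$. Then,*

*(a) For every $\varepsilon\in\mathbb{R}^m$ and $y\in\mathbb{R}^{n+1}$,*

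$$\big|f(y)-f(x)-D(x,y)^2\big|\le\frac{Z_u(\varepsilon)}u\big(u^2+D(x,y)^2\big). \tag{2.6}$$

*(b) The function $Z_u$ is Lipschitz with constant 1.*

*(c) There is a matrix $H\succeq0$ with $\operatorname{Tr}H\le\kappa^2$ such that $Z_u(\varepsilon)^2\le\varepsilon^TH\varepsilon$ for every $\varepsilon$.*

**Proof.** (a) With $v=r(y)-r(x)$ we have $f(y)-f(x)=\|v\|^2-2\varepsilon^Tv$.

(b) The vectors $\tilde v=2uv/(u^2+\|v\|^2)$ have norm at most 1.

(c) For $i\ge0$, let $H_i$ attain $\nu(T_{2^iu})$, and put

$$H=\frac4{u^2}H_0+\sum_{i\ge1}\frac{4}{u^2(1+4^{i-1})^2}H_i.$$

If $\|v\|\le u$, the first term dominates $\tilde v\tilde v^T$. If $2^{i-1}u<\|v\|\le2^iu$, the $i$th term of the sum does. Finally, Lemma 2.2 gives

$$\frac{\operatorname{Tr}H}{24^2(n+1)}\le4+\sum_{i\ge1}\frac{4^{i+1}}{(1+4^{i-1})^2}\le4+4+\frac{64}{25}+\frac{256}{289}+\frac13<12,$$

and $12\cdot24^2<84^2$. □

## 3 Statistical Analysis of the ML Estimate

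### 3.1 Underlying Assumptions

We assume nothing about the sensors or the source. For the noise we use one of two assumptions, the second being a special case of the first.

**Assumption 1** $E[\varepsilon\varepsilon^T]\preceq\sigma^2I$.

**Assumption 2** $\varepsilon\sim N(0,\sigma^2I)$.

Assumption 1 holds, for instance, for uncorrelated zero-mean errors with variances at most $\sigma^2$.

### 3.2 Error Bounds and Their Optimality

Let

$$\Lambda=f(x)-\min_{y\in\mathbb{R}^{n+1}}f(y).$$

Since the minimum is taken over $\mathbb{R}^{n+1}$, this quantity dominates the usual likelihood ratio statistic $f(x)-\min_{\mathbb{R}^n}f$.

**Theorem 3.1 (Accuracy of the Fitted Ranges)** *Let $\hat y$ be any random point of $\mathbb{R}^{n+1}$ with $f(\hat y)\le f(x)$. Each of the probabilities*

$$P\big(D(x,\hat y)\ge2\sigma t\big),\qquad P\big(\Lambda\ge\sigma^2t^2\big)$$

*is at most*

*(a) $\kappa^2/t^2$ for every $t>0$, under Assumption 1;*

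*(b) $e^{-(t-\kappa)^2/2}$ for every $t\ge\kappa$, under Assumption 2.*

**Proof.** Suppose that $D=D(x,\hat y)\ge u$. By (2.6),

$$D^2\le\frac{Z_u}u(u^2+D^2)\le\frac{2Z_u}uD^2,$$

so $Z_u\ge u/2$. Suppose next that $\Lambda\ge u^2$. At a minimizer $y$ of $f$ over $\mathbb{R}^{n+1}$, the left side of (2.6) is at least $u^2+D(x,y)^2$, so $Z_u\ge u$.

Take $u=2\sigma t$ in the first case and $u=\sigma t$ in the second. Each event then implies $Z_u\ge\sigma t$.

By Theorem 2.1(c), $E[Z_u^2]\le\sigma^2\kappa^2$, and Markov's inequality gives (a). Under Assumption 2, every 1-Lipschitz function $Z$ of $\varepsilon$ satisfies $P(Z\ge EZ+\sigma s)\le e^{-s^2/2}$ for $s\ge0$ [3, Theorem 5.6]. Since $EZ_u\le\sigma\kappa$, this gives (b). □

We turn to the error in position, allowing prior information. Let $X\subseteq\mathbb{R}^n$ be any closed set containing $x$, and let $\hat x$ minimize $f$ over $X$. The choice $X=\mathbb{R}^n$ gives (1.2). We write $P_z$ and $E_z$ when the source is $z$.

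**Theorem 3.2 (Optimality of the ML Estimate)** *Let $\delta>0$ be such that the set $\{y\in X:\|y-x\|\ge\delta\}$ is nonempty. Let $y^*$ minimize $D(x,\cdot)$ on this set, and put $t=D(x,y^*)/(2\sigma)$. For an estimator $S$, let*

$$p(S)=\max_{z\in\{x,y^*\}}P_z\big(\|S-z\|\ge\delta/2\big).$$

*(a) Under Assumption 1, $P_x(\|\hat x-x\|\ge\delta)\le\min\{1,\kappa^2/t^2\}$. Moreover, there is a zero-mean noise law satisfying Assumption 1 under which every estimator has $p(S)\ge\frac12\min\{1,1/t^2\}$.*

*(b) Under Assumption 2, $P_x(\|\hat x-x\|\ge\delta)\le e^{-(t-\kappa)^2/2}$ if $t\ge\kappa$. Moreover, every estimator has $p(S)\ge Q(t)$.*

**Proof.** If $\|\hat x-x\|\ge\delta$, then $D(x,\hat x)\ge2\sigma t$. The upper bounds thus follow from Theorem 3.1.

For the lower bound in (a), put $v=r(y^*)-r(x)$ and $q=\min\{1,1/t^2\}$. Let $\varepsilon$ equal $v/2$ and $-v/2$ with probability $q/2$ each, and $0$ otherwise. Then $E[\varepsilon\varepsilon^T]=qvv^T/4\preceq\sigma^2I$. Under either source, the data equal $(r(x)+r(y^*))/2$ with probability at least $q/2$. The value of $S$ on these data is at distance at least $\delta/2$ from one of the two sources.

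For the lower bound in (b), note that the events $\|S-x\|<\delta/2$ and $\|S-y^*\|<\delta/2$ are disjoint. The two laws of the data are at total variation distance $1-2Q(t)$. Hence the two error probabilities sum to at least $2Q(t)$. □

The lower bounds apply even to estimators that are told $\sigma$ and the pair $\{x,y^*\}$. The ML estimate uses neither.

For Gaussian noise we also obtain a result on the mean squared error, the criterion used in the simulations of [2].

**Corollary 3.1** *Suppose that Assumption 2 holds, and let $\eta>0$. There is a constant $c$, depending only on $n$ and $\eta$, such that*

$$E_x\|\hat x-x\|^2\le c\,\sup_{y\in X}\ \|y-x\|^2\,Q\Big(\frac{D(x,y)}{2(1+\eta)\sigma}\Big). \tag{3.1}$$

*In particular, the largest mean squared error of $\hat x$ over $X$ is at most $4c$ times the minimax mean squared error over $X$ at noise level $(1+\eta)\sigma$.*

**Proof.** Let $M$ be the supremum in (3.1), and put $W=D(x,\hat x)/(2\sigma)$. Then $\|\hat x-x\|^2\le M/Q(W/(1+\eta))$.

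For $s\ge0$ we have $1/Q(s)=O((1+s)e^{s^2/2})$, while $P(W\ge t)\le e^{-(t-\kappa)^2/2}$ for $t\ge\kappa$. Hence $E[1/Q(W/(1+\eta))]$ is bounded in terms of $\kappa$ and $\eta$ alone, which proves (3.1).

Now take any $x,y\in X$ and the noise level $(1+\eta)\sigma$. By the two-point argument above, every estimator has mean squared error at least $\frac14\|y-x\|^2Q\big(D(x,y)/(2(1+\eta)\sigma)\big)$ at $x$ or at $y$. This proves the second claim. □

Wu [16] showed that divergence of the squared distance between mean vectors is necessary for consistent estimation in nonlinear regression, and proved sufficiency under further conditions. For ranges, no further condition is needed.

**Corollary 3.2** *Let $a_1,a_2,\dots$ be any sequence in $\mathbb{R}^n$, and let $\hat x_m$ be the ML estimate from the first $m$ sensors.*

*(a) Suppose that $\sum_j(r_j(y)-r_j(x))^2=\infty$ for every $y\in\mathbb{R}^n\setminus\{x\}$, and that Assumption 1 holds for all $m$ with the same $\sigma$. Then $\hat x_m\to x$ in probability.*

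*(b) If the series converges for some $y\ne x$, then under Assumption 2 no sequence of estimators is consistent at both $x$ and $y$.*

**Proof.** (a) Let $D_m$ be the distance defined by the first $m$ sensors. For fixed $\delta,M>0$, the sets $\{y\in\mathbb{R}^n:\|y-x\|\ge\delta,\ D_m(x,y)\le M\}$ are compact, decrease with $m$, and have empty intersection. They are therefore eventually empty. Thus $t\to\infty$ in Theorem 3.2(a).

(b) The two-point bound $Q(D_m(x,y)/(2\sigma))$ stays away from zero. □

### 3.3 Confidence Regions

By Theorem 3.1(b), under Gaussian noise the level set

$$\{y\in\mathbb{R}^n:\ f(y)\le\min_{\mathbb{R}^n}f+\sigma^2q\} \tag{3.2}$$

contains the source with probability at least $1-\alpha$ when $q=(\kappa+\sqrt{2\log(1/\alpha)})^2$. This holds for every array and noise level.

When the noise is small relative to the ranges, a much smaller $q$ suffices. The law that appears is Chernoff's mixture for a parameter on a boundary [5]. The point here is that the bound is uniform over arrays.

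**Theorem 3.3 (Uniform Coverage at Small Noise)** *Suppose that Assumption 2 holds and that $\rho=\min_jr_j(x)>0$. For every $q>0$,*

$$P(\Lambda>\sigma^2q)\le\tfrac12P(\chi_n^2>q)+\tfrac12P(\chi_{n+1}^2>q)+\theta,$$

*where $\theta$ depends only on $n$, $q$ and $\sigma/\rho$, and tends to zero with $\sigma/\rho$.*

**Proof.** Normalize so that $x=0$ and $\sigma=1$, and let $u=\rho^{1/4}$. With $v$ and $\rho_j$ as in Lemma 2.2, put $b_j(y)=v_j(y)^2/(2\rho_j)$. Then $v_j+b_j=(\|y\|^2-2a_j^Ty)/(2\rho_j)$. Hence $v+b$ lies in the closed convex cone

$$\mathcal C=\big\{\big((a_j^Tp+s)/\rho_j\big)_{j=1}^m:\ p\in\mathbb{R}^n,\ s\ge0\big\}.$$

Let $\xi$ be the norm of the projection of $\varepsilon$ onto $\mathcal C$. The cone is the sum of a ray and a subspace of dimension at most $n$. Thus $\xi^2$ is stochastically dominated by the equal mixture of $\chi_n^2$ and $\chi_{n+1}^2$.

On $Y=\{y:\|v(y)\|\le u\}$, the family $v_j(y)/(2\rho_j)=\langle e_j/(2\rho_j),v(y)\rangle$ is a multiplier of size $u/(2\rho)$. Lemmas 2.1(c) and 2.2 give $\nu(b(Y))\le12\sqrt{n+1}\,u^2/\rho$. By Markov's inequality, except with probability $u^{-2}$,

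$$\sup_{y\in Y}|\varepsilon^Tb(y)|\le12\sqrt{n+1}\,u^3/\rho.$$

By Theorem 3.1(a), a minimizer of $f$ over $\mathbb{R}^{n+1}$ lies in $Y$ except with probability $4\kappa^2/u^2$. Outside these two exceptional events, at that minimizer,

$$\varepsilon^T(v+b)\le\xi\|v+b\|\le\xi\Big(1+\frac u{2\rho}\Big)\|v\|,$$

and therefore

$$\Lambda=2\varepsilon^Tv-\|v\|^2\le\Big(1+\frac u{2\rho}\Big)^2\xi^2+\frac{24\sqrt{n+1}\,u^3}\rho.$$

As $\rho\to\infty$, the quantities $u^{-2}$, $u/\rho$ and $u^3/\rho$ tend to zero. The claim follows because the mixture has a continuous distribution function. □

In the plane, replacing the classical 95% threshold $q=5.99$ in (3.2) by $q=7.05$ thus gives at least 95% coverage as $\sigma/\rho\to0$, uniformly over all arrays. Example 5.1 shows that the classical threshold does not.

## 4 A Relax and Reweight Algorithm

In this section we obtain the accuracy of Theorem 3.1, up to a factor of ten, without solving (1.2). The ingredients are the relaxation and the weighted least squares subproblem that both appear in [2].

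### 4.1 The Algorithm

For $y=(z,h)\in\mathbb{R}^n\times\mathbb{R}$, put $\alpha=\|y\|^2$ and $s_j=\alpha-2a_j^Tz+\|a_j\|^2$. Minimizing $f$ over $\mathbb{R}^{n+1}$ amounts to

$$\min_{z,\alpha}\Big\{\sum_{j=1}^m\big(s_j-2d_j\sqrt{s_j}+d_j^2\big):\ \|z\|^2\le\alpha\Big\}. \tag{4.1}$$

When all $d_j\ge0$, this problem is convex and is equivalent to the SDR of [6].

By Theorem 3.1, its solution has accurate ranges. Simply discarding $h$ can lose this accuracy (Example 5.1), so we fit a point of $\mathbb{R}^n$ to those ranges instead.

**Algorithm RR:**

1. Find a minimizer $\hat y=(z,h)$ of $f$ over $\mathbb{R}^{n+1}$. If $h=0$, output $z$ and stop.
2. Set $\hat d_j=r_j(\hat y)$ and $\tau_0=\min_j\hat d_j>0$.
3. For each $\tau=2^i\tau_0$ with integer $0\le i\le\log_2\sqrt m$, compute
$$z_\tau\in\operatorname*{argmin}_{p\in\mathbb{R}^n}\Big\{G_\tau(p)\equiv\sum_{j=1}^m\frac{(\|p-a_j\|^2-\hat d_j^2)^2}{\max\{\hat d_j,\tau\}^2}\Big\}.$$
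4. Output a point $z_\tau$ for which $D(\hat y,z_\tau)$ is smallest.

The problems in step 3 can be solved globally, either as generalized trust region subproblems [2, Section 3.2] or as eigenvalue problems [11]. The first of them is an SWLS step from $\hat y$ for the data $\hat d$.

### 4.2 Analysis of the RR Method

**Theorem 4.1 (Accuracy of the RR Method)** *The output $\tilde x$ satisfies $D(x,\tilde x)\le10\,D(x,\hat y)$. Consequently, $P(D(x,\tilde x)\ge20\sigma t)$ obeys the bounds of Theorem 3.1 under the respective assumptions.*

**Proof.** We may assume $h\ne0$. Let $p$ minimize $D(\hat y,\cdot)$ over $\mathbb{R}^n$, and put $R=D(\hat y,p)$ and $\Delta=\|\hat y-p\|$. Then

$$R\le D(\hat y,z)\le\sqrt m\,|h|\le\sqrt m\,\tau_0.$$

The triangle inequality through the sensor nearest to $\hat y$ gives $\Delta\le2\tau_0+R\le3\sqrt m\,\tau_0$.

If $\Delta<3\tau_0$, choose $\tau=\tau_0$. Otherwise choose the largest $\tau=2^i\tau_0$ not exceeding $\Delta/3$. In both cases $\tau$ is tried in step 3, we have $\Delta\le6\tau$, and

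$$\hat d_j<\tau\quad\Longrightarrow\quad r_j(p)-\hat d_j\ge\Delta-2\hat d_j>\tau. \tag{4.2}$$

Since $r_j(p)+\hat d_j\le2\hat d_j+\Delta\le8\max\{\hat d_j,\tau\}$, we obtain $G_\tau(z_\tau)\le G_\tau(p)\le64R^2$.

The number $(r_j(z_\tau)-\hat d_j)^2$ is at most the $j$th term of $G_\tau(z_\tau)$, unless $r_j(z_\tau)+\hat d_j<\tau$. In that case it is less than $\tau^2$, and hence less than $(r_j(p)-\hat d_j)^2$ by (4.2). Summing over $j$ gives $D(\hat y,z_\tau)^2\le65R^2$.

Finally, $R\le D(\hat y,x)$, so $D(x,\tilde x)\le(1+\sqrt{65})\,D(x,\hat y)$. □

For $X=\mathbb{R}^n$, the RR estimate therefore also matches the lower bound of Theorem 3.2(a) within a factor $O(n)$. We do not claim that it has the sharp Gaussian exponent.

**Remark 4.1** Theorem 2.1 also gives an acceptance test for a point produced by SFP or SWLS. Accept the point if its objective value exceeds the value of (4.1) by at most $u^2$. Under Assumption 1, the event $Z_u\le u/2$ has probability at least $1-4\kappa^2\sigma^2/u^2$. On this event, (2.6) shows that the ML estimate is accepted, and that every accepted point $p$ satisfies $D(x,p)\le\sqrt3\,u$. An accepted point need not be a global minimizer.

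## 5 Examples

**Example 5.1 (Nearly Collinear Sensors)** Take the sensors $(-1,0)$, $(1,0)$, $(0,\gamma)$ with $0<\gamma<1/2$, the source $x=(0,1)$, and Gaussian noise. The Cramér–Rao bound is $O(\sigma^2)$ uniformly in $\gamma$, both at $x$ and at the mirror point $x'=(0,-1)$. However, $r(x')-r(x)=2\gamma e_3$.

First let $\gamma=\sigma\to0$. Every estimator errs by at least 1 with probability at least $Q(1)$, at $x$ or at $x'$. Thus the Cramér–Rao bound does not describe the attainable accuracy.

In the same limit, the Jacobians of $r$ at $x$ and $x'$ have a common column space, with unit normal $(-1,-1,\sqrt2)/2$. Minimizing $f$ within distance $O(\sigma)$ of these two points shows that $(f(x)-\min_{\mathbb{R}^2}f)/\sigma^2$ is asymptotically at least

$$\chi_2^2+\max\{0,\ 2\sqrt2\,g-2\},$$

where $g$ is an independent standard normal variable. The classical $\chi_2^2$ threshold therefore undercovers.

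Next fix $\gamma$ and let $\sigma\to0$. The ML error is asymptotically normal with covariance $O(\sigma^2)$, uniformly in $\gamma$. The three linear equations $s_j=d_j^2$ have a unique solution $(z,\alpha)$, with

$$z_2=\frac{(d_1^2+d_2^2)/2-d_3^2+\gamma^2-1}{2\gamma}.$$

As a function of $d$, the quantity $\alpha-\|z\|^2$ vanishes at $r(x)$ and has a nonzero gradient there. So with probability tending to $1/2$ this solution is feasible for (4.1), and it is then the SDR estimate. Its error is of order $\sigma/\gamma$. Hence the SDR estimate can be worse than the ML estimate by an arbitrarily large factor.

**Example 5.2 (An Unknown Clock Offset)** One might suspect that Theorem 3.1 holds merely because the model is algebraic and has few parameters. Consider instead

$$d_j=\|x-a_j\|+b+\varepsilon_j,\qquad (x,b)\in\mathbb{R}^2\times\mathbb{R}.$$

For an estimator $(\hat x,\hat b)$, let $\mathcal E$ be the Euclidean distance between the fitted and true mean vectors of $d$.

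**Proposition 5.1**

*(a) For every $m\ge2$ there are planar sensors, and independent identically distributed errors of mean zero and variance $\sigma^2$, such that every estimator has $P(\mathcal E\ge\sigma\sqrt m/3)\ge1/20$ at some $(x,b)$.*

*(b) Under Assumption 2 there are planar arrays such that every estimator has $P(\mathcal E\ge\frac12\sigma\sqrt{\log m})\ge1-o(1)$ at some $(x,b)$, as $m\to\infty$.*

**Proof.** Fix $m$ and $L>0$. For a large $K$, let $a_j$ have norm $\rho_j=LK^{2j}$ and polar angle $\theta_j=\sqrt2K^{-j}$. The quantity

$$\rho_j+\rho_l-\|a_j+a_l\|=\frac{2\rho_j\rho_l\,(1-\cos(\theta_j-\theta_l))}{\rho_j+\rho_l+\|a_j+a_l\|}$$

vanishes for $j=l$, and tends to $L$ as $K\to\infty$ for $j\ne l$.

Consider the $m$ parameter values $(x,b)=(-a_l,\,L-\rho_l)$. After the known vector $(\rho_1,\dots,\rho_m)^T$ is subtracted, their mean vectors tend to $Le_l$. For large $K$, an estimate with $\mathcal E<0.7L$ therefore identifies $l$.

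If the noise has a density, the laws of the shifted data converge in total variation to those of $Le_l+\varepsilon$. It thus suffices to bound from below the probability of misidentifying a uniformly random $l$ from $Le_l+\varepsilon$.

(a) Let $L=\sigma\sqrt{m/2}$ and $\varepsilon_j=L\zeta_j+g_j$, with all variables independent. Here $g_j\sim N(0,\sigma^2/2)$, and $\zeta_j$ equals $\pm1$ with probability $1/(2m)$ each and is zero otherwise. The event that $\zeta=e_{l'}$ for some $l'\ne l$ has probability $\frac12(1-1/m)^m\ge1/8$. On this event the data are symmetric in $l$ and $l'$. Every rule therefore fails with probability at least $1/16$, and the claim follows for large $K$.

(b) Let $L=\sigma\sqrt{\log m}$. The best rule selects the largest coordinate, and it succeeds with probability $P(L+\varepsilon_1>\max_{j\ge2}\varepsilon_j)$. This tends to zero, because the maximum is asymptotic to $\sigma\sqrt{2\log m}$ in probability. □

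With synchronized clocks, the same arrays and noise laws give an error of order $\sigma$, by Theorem 3.1.
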